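# Size–Distortion Thresholds for Overlapping Group Penalties in Single and Multi-task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the proximal-gradient method of Chen et al. visits every member of every group in an overlapping group penalty. We ask how far this cost, the sum of the group sizes, can be reduced if the penalty may be changed by a factor $D$. Consider $J$ variables and groups of size at most $r$. For a fixed integer $k\ge1$ and a fixed $D$ with $\sqrt k<D<\sqrt{k+1}$, we show that the best worst-case total size is
$$J\,r^{2^{k-1}/(2^k-1)}$$
up to logarithmic factors in $J$, provided $r\ge k+1$ and $J\ge Cr^{2+\log_2r}$ for a constant $C$. The exponent of $r$ thus takes the values $1,2/3,4/7,\dots$ and jumps at $D=\sqrt2,\sqrt3,\dots$. The lower bound also applies to the number of bits in any representation of the penalty, and it holds with an arbitrarily small loss in the exponent when $J$ is a sufficiently large power of $r$. The upper bound holds for all $J$ and $r$ and comes from splitting and sampling the groups. We also treat large $D$ and the multi-task penalty.

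**Keywords:** structured sparsity, overlapping groups, sparsification, lower bounds, multi-task regression

## 1 Introduction

A sum of Euclidean norms over overlapping groups is a standard way to express prior knowledge about which regression coefficients vanish together. Chen, Lin, Kim, Peña, Carbonell and Xing [1] handle such a penalty by smoothing it and running Nesterov's accelerated method [11]. Their method keeps one auxiliary variable for each occurrence of a variable in a group. The penalty therefore adds $\sum_g|g|$ to the time and memory of every iteration. In multi-task regression this term is multiplied by the number of inputs.

Since the method already works with a substitute for the penalty, it is natural to look for a substitute that is also smaller. Qi and Li [12] propose a non-overlapping one and study its statistical properties. For uniform multiplicative guarantees, the best general results we know reduce the *number* of groups. Jambulapati, Lee, Liu and Sidford [6] approximate any sum of seminorms on $\mathbb R^J$ within $1+\delta$ by $\widetilde O(J/\delta^2)$ reweighted terms, where $\widetilde O$ hides logarithms. See also [10], and [13] for one-dimensional terms. With groups of size at most $r$, this gives total size $\widetilde O(Jr)$. Cutting the groups into equal parts beforehand gives $\widetilde O(Jr/D^2)$ at distortion $2\le D\le\sqrt r$, so a constant distortion saves only a constant factor.

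Space lower bounds are known for accurate approximation of hypergraph cuts [7] and of coverage functions [2]. The closest work is that of Kenneth and Krauthgamer [8]. They introduce the strategy of replacing terms by smaller ones and then sampling, which they apply to capped cardinality functions. They also show that one term $\sqrt{|S\cap g|}$ cannot be approximated to small error by terms with much smaller supports. To our knowledge, the dependence of total size on distortion has not been determined for group penalties.

In this paper, we determine that dependence. When $J$ is at least quasi-polynomial in $r$, the best worst-case size is as follows, up to logarithmic factors in $J$. In the first four rows $D$ is fixed.

| Distortion | Total size |
|---|---|
| $1<D<\sqrt2$ | $Jr$ |
| $\sqrt2<D<\sqrt3$ | $Jr^{2/3}$ |
| $\sqrt3<D<2$ | $Jr^{4/7}$ |
| $\sqrt k<D<\sqrt{k+1}$ | $Jr^{2^{k-1}/(2^k-1)}$ |
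| $2\lceil\log_2\log_2r\rceil^{1/2}\le D\le\sqrt r$ | $J\sqrt r/D$ |

The results have several further features. (a) The lower bounds count bits, so they also cover smooth substitutes, nested norms and arbitrary data structures. (b) The upper bounds produce ordinary group penalties. For fixed $k$, the method of [1] runs on them with its iteration bound changed by a constant factor. (c) With unrestricted group sizes, nearly linear total size is impossible even at a distortion that is a small power of $J$.

Section 2 gives the construction and the lower bounds for a single response. Section 3 treats multi-task regression, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Compressing the Penalty in Univariate-Response Regression

For $\mathbf X\in\mathbb R^{N\times J}$ and $\mathbf y\in\mathbb R^N$, with $J\ge2$, the problem studied in [1] is
$$\min_{\beta\in\mathbb R^J}f(\beta)\equiv\tfrac12\|\mathbf y-\mathbf X\beta\|_2^2+\Omega(\beta),\tag{1}$$
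$$\Omega(\beta)=\sum_{g\in\mathcal G}w_g\|\beta_g\|_2.\tag{2}$$
Here $\mathcal G$ is a finite list of nonempty subsets of $\{1,\dots,J\}$, and the regularization parameter is absorbed into the weights $w_g>0$. We call (2) a *group penalty* and $\sum_g|g|$ its *size*. Let $\mathcal P(J,r)$ be the class of group penalties whose groups have at most $r$ elements. We write $\mathbf 1_S$ for the indicator vector of $S$.

A function $\Omega'$ is a *$D$-surrogate* for $\Omega$ if $\Omega\le\Omega'\le D\Omega$ everywhere. Let $s(J,r,D)$ be the least $s$ such that every $\Omega\in\mathcal P(J,r)$ has a $D$-surrogate that is a group penalty of size at most $s$. The groups and weights of the surrogate are unrestricted. Finally, put
$$\theta_k=\frac{2^{k-1}}{2^k-1}.$$

### 2.1 Balancing and Splitting the Groups

For the upper bounds we discard variables that lie in no group. The first step is to give each variable a scale. The following lemma is a case of Lozanovskii's factorization [9], and the iteration in its proof follows the idea used by Cohen and Peng [3] for Lewis weights.

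**Lemma 1.** *There is a vector $z$ with positive entries such that*
$$\Omega(z)\le2J\qquad\text{and}\qquad\sum_j|\beta_j|/z_j\le\Omega(\beta)\quad\text{for all }\beta.$$
*It can be computed in $O(1+\log\log J)$ passes over the groups.*

*Proof.* Let $W_j=\sum_{g\ni j}w_g$. Since $\Omega(z)\ge\max_jW_jz_j$, the function $\Omega(z)-\sum_j\log z_j$ has a minimizer $z^*$ in the open positive orthant. Stationarity gives
$$\sum_{g\ni j}w_g\,z_j^*/\|z_g^*\|_2=1/z_j^*.$$
Multiplying by $z_j^*$ and summing gives $\Omega(z^*)=J$. Multiplying by $|\beta_j|$, summing, and applying Cauchy–Schwarz in each group gives $\sum_j|\beta_j|/z_j^*\le\Omega(\beta)$. These two facts imply $1/W_j\le z_j^*\le J/W_j$.

The map $T(z)_j=(\sum_{g\ni j}w_g/\|z_g\|_2)^{-1/2}$ is monotone, fixes $z^*$, and satisfies $T(az)=\sqrt a\,T(z)$. Starting from $z_j=J/W_j$, its $t$-th iterate therefore lies between $z^*$ and $J^{2^{-t}}z^*$. Take $t=\lceil\log_2\log_2J\rceil$. □

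We now cut each group into at most $k$ pieces of very different sizes. Put $\rho=r^{\theta_k}$ and $a_\ell=\rho^{\,2-2^{1-\ell}}$, so that
$$a_0=1,\qquad a_\ell=\rho\sqrt{a_{\ell-1}},\qquad a_k=r.$$
Sort $g$ by decreasing $z_j$. Piece $\ell$ consists of the positions in $(a_{\ell-1},a_\ell]$, with position $1$ added to piece $1$. Each nonempty piece $P$ inherits the weight $w_P=w_g$. By Cauchy–Schwarz, $\Omega_1(\beta)=\sum_Pw_P\|\beta_P\|_2$ satisfies
$$\Omega\le\Omega_1\le\sqrt k\,\Omega.\tag{3}$$

The entry of $z_g$ in position $i$ is at most $\|z_g\|_2/\sqrt i$. So piece $\ell$ has at most $a_\ell$ elements, each with $z_j\le\|z_g\|_2/\sqrt{a_{\ell-1}}$. Summing over all pieces gives
$$\sum_Pw_P\,|P|\max_{j\in P}z_j\le k\rho\,\Omega(z)\le2k\rho J.\tag{4}$$

### 2.2 Sampling and the Proximal-Gradient Method

The next lemma shows that the left side of (4) controls the size that remains after sampling.

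**Lemma 2.** *Let $0<\eta\le1$ and $A=4\eta^{-2}\log(64J)$. Keep each piece independently with probability $p_P\ge\min\{1,Aw_P\max_{j\in P}z_j\}$, and let $\Omega_2(\beta)=\sum_{P\text{ kept}}(w_P/p_P)\|\beta_P\|_2$. With probability at least $15/16$,*
$$|\Omega_2(\beta)-\Omega_1(\beta)|\le\eta\Big(\Omega_1(\beta)+\sum_j|\beta_j|/z_j\Big)\qquad\text{for all }\beta.$$

Let $\gamma=\max_j\sum_{g\ni j}w_g^2$, which is the quantity $\|\Gamma\|^2$ of [1]. We include it in the sampling probabilities to control the smoothness constant.

> **Algorithm 1.** Compression of a group penalty
>
> **Input:** $\Omega\in\mathcal P(J,r)$, an integer $k\ge1$, and $\delta\in(0,1]$.
>
> 1. Compute $z$ and the pieces as in Section 2.1.
> 2. Set $\eta=\delta/6$, $A=4\eta^{-2}\log(64J)$ and $\nu=1/(1-2\eta)$.
> 3. Keep each piece independently with probability $p_P=\min\{1,\ Aw_P\max_{j\in P}z_j+Aw_P^2/\gamma\}$.
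>
> **Output:** $\Omega'(\beta)=\nu\sum_{P\text{ kept}}(w_P/p_P)\|\beta_P\|_2$.

We smooth the output one term at a time:
$$f'_\mu(\beta)=\nu\sum_{P\text{ kept}}\frac1{p_P}\max_{\|\alpha\|_2\le1}\Big(w_P\,\alpha^T\beta_P-\frac\mu2\|\alpha\|_2^2\Big).\tag{5}$$
As in [1], its gradient takes one projection onto a ball per piece.

**Theorem 1.** *Let $\Omega\in\mathcal P(J,r)$, $k\ge1$, $\delta\in(0,1]$ and $D=(1+\delta)\sqrt k$. With probability at least $1/2$, both of the following hold.*

*(i) The output $\Omega'$ is a $D$-surrogate for $\Omega$ of size $O(\delta^{-2}k\,r^{\theta_k}J\log J)$.*

*(ii) Let $\beta^*$ solve (1), let $\epsilon>0$, and set $\mu=\epsilon/(12k|\mathcal G|)$. Run the accelerated method of [1] on the loss plus $f'_\mu$, with $L=\lambda_{\max}(\mathbf X^T\mathbf X)+5\gamma/\mu$. Then $f(\beta^t)\le f(\beta^*)+(D-1)\Omega(\beta^*)+\epsilon$ whenever $t\ge1$ and*
$$t\ge\sqrt{\frac{4\|\beta^*\|_2^2}{\epsilon}\Big(\lambda_{\max}(\mathbf X^T\mathbf X)+\frac{60k\,|\mathcal G|\,\gamma}{\epsilon}\Big)}.\tag{6}$$

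The iteration bound in [1, Theorem 2] is (6) with $60k$ replaced by $1$. The term $(D-1)\Omega(\beta^*)$ is the price of changing the penalty.

### 2.3 Lower Bounds

Call two penalties *$D$-separated* if, at some $\beta$, one of them is more than $D$ times the other. No function is a $D$-surrogate for both. By homogeneity, this remains true when a bounded additive error is also allowed, as it is in smoothing. So if $\mathcal F$ is a family of pairwise $D$-separated penalties, any encoding from which a $D$-surrogate can be recovered uses at least $\log_2|\mathcal F|-1$ bits on some member.

**Example.** Take unit weights and $\beta=(1,0,1,0)$. The groups $\{1,3\},\{2,4\}$ give the value $\sqrt2$, whereas $\{1,4\},\{2,3\}$ give $2$. In general, $k+1$ unit entries cost $\sqrt{k+1}$ in one group and $k+1$ in different groups. The thresholds below come from this ratio.

**Theorem 2.** *Fix an integer $k\ge1$ and $1\le D<\sqrt{k+1}$. There are $c,C>0$, depending only on $k$ and $D$, with the following property. For all integers $m\ge1$, $r\ge k+1$ and $J\ge Cr^{m+1}$, the class $\mathcal P(J,r)$ contains at least $\exp(cJr^{\theta_k-1/m})$ pairwise $D$-separated penalties, and*
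$$s(J,r,D)\ge\frac{c\,Jr^{\theta_k-1/m}}{\log J}.$$

Taking $m=\lceil\log_2r\rceil$ makes $r^{1/m}\le2$. For fixed $\sqrt k<D<\sqrt{k+1}$, $r\ge k+1$ and $J\ge Cr^{2+\log_2r}$, Theorems 1 and 2 then give
$$c'\,\frac{Jr^{\theta_k}}{\log J}\le s(J,r,D)\le C'\,Jr^{\theta_k}\log J.\tag{7}$$
The hard penalties have equal weights and equal group sizes. After rescaling, they therefore use the weights $w_g=\sqrt{|g|}$ adopted in [1].

The proof has two ingredients. The first is a system of about $\sqrt t$ partitions into blocks of size $t$, in which a test vector can single out any one partition. It meets each block of that partition once and is concentrated on few blocks of the others, where the square root makes it cheap. The second ingredient stacks $k$ such systems above a layer of variables that each belong to just one group. The levels are linked by labels whose partial sums decide membership in the groups. A test vector built for one labeling puts $k+1$ unit entries in the same groups, while almost every other labeling separates them.

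The first ingredient alone handles large distortion. Define
$$\omega_m=\tfrac12-\log_2\Big(1+\frac{\sqrt2-1}{m}\Big).$$
Then $\max\{0,\frac12-\frac1m\}\le\omega_m\le\frac12$, and $\omega_2>2/9$.

**Theorem 3.** *Let $r\ge4$, $1\le D\le\sqrt r$ and $k_r=\lceil\log_2\log_2r\rceil$. The following hold with absolute constants.*

*(i) If $m\ge1$ is an integer and $J\ge r^m$, then $\mathcal P(J,r)$ contains at least $\exp(cJr^{\omega_m}/D)$ pairwise $D$-separated penalties, and $s(J,r,D)\ge cJr^{\omega_m}/(D\log J)$.*

*(ii) If $D\ge2\sqrt{k_r}$, then $s(J,r,D)=O\big(k_r^{3/2}J\sqrt r\,(\log J)/D\big)$.*

With $m=\lceil\log_2r\rceil$, the two parts match up to logarithms. With $m=2$ and $r=\lfloor\sqrt J\rfloor$, part (i) gives size at least $cJ^{10/9}/(D\log J)$. In particular, distortion $J^{1/10}$ does not allow nearly linear size.

**Remarks (Time complexity).** The lower bounds concern storage, and the iteration cost of methods that sweep the groups of a fixed surrogate. They do not bound the running time of every solver for (1). Also, the penalty is the bottleneck only when its size exceeds the cost of the loss gradient. That cost is $O(J^2)$ with a stored Gram matrix, which dominates in the range of (7). It is $O(NJ)$ when $\mathbf X$ is used directly, and less when $\mathbf X$ is sparse.

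## 3 Compressing the Penalty in Multi-task Regression

With $K$ tasks and coefficients $\mathbf B\in\mathbb R^{J\times K}$, the groups of [1] are sets of tasks. The penalty is
$$\Omega^{\rm mt}(\mathbf B)=\sum_{j=1}^J\Omega(\mathbf B_{j\cdot}),\qquad\Omega\in\mathcal P(K,r),$$
and an iteration costs $O(J^2K+J\sum_g|g|)$. A surrogate could try to save work by using groups that span several rows. This does not help.

**Proposition 1.** *Allow as a $D$-surrogate for $\Omega^{\rm mt}$ any group penalty on the $JK$ entries of $\mathbf B$. The least size that suffices for every $\Omega\in\mathcal P(K,r)$ is exactly $J\,s(K,r,D)$.*

*Proof.* For the upper bound, apply one surrogate for $\Omega$ to every row. Conversely, restrict a surrogate for $\Omega^{\rm mt}$ to matrices supported on row $j$. This intersects each group with that row and gives a $D$-surrogate for $\Omega$. The sizes of the $J$ restrictions add up to the original size. □

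Running Algorithm 1 once on $\Omega$ thus gives, at distortion $(1+\delta)\sqrt k$, an iteration cost of
$$O\big(J^2K+\delta^{-2}k\,r^{\theta_k}JK\log K\big).$$
The smoothing errors of the rows add, and the smoothness constant is unchanged. Hence Theorem 1(ii) holds with $|\mathcal G|$ replaced by $J|\mathcal G|$ and $\|\beta^*\|_2$ by $\|\mathbf B^*\|_F$.

**Remarks (Time complexity).** Under the conditions of (7), with $K$ in place of $J$, the second term is optimal up to logarithms among group-penalty surrogates. It exceeds the loss term once $r^{\theta_k}$ is larger than the number of inputs.

## 4 Conclusions

When the dimension is at least quasi-polynomial in the group size $r$, the size needed to approximate an overlapping group penalty is governed, up to logarithms, by an exponent that drops each time $D^2$ passes an integer. The exponents decrease to $1/2$, but no constant distortion reaches $1/2$. We have not determined the size at the exact values $D=\sqrt k$, or the sharp exponents when $r$ is a fixed power of $J$.

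## Appendix

### A.1 Proof of Lemma 2

Let $Y$ be a sum of independent nonnegative terms, each either deterministic or bounded by $M$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\pm\eta(Y-\mathbb EY)/M)\le\exp(\eta^2\mathbb EY/M)$ for $0<\eta\le1$. Markov's inequality gives
$$\Pr\big(|Y-\mathbb EY|>\eta\,\mathbb EY+tM/\eta\big)\le2e^{-t}.\tag{8}$$

*Step 1: sets.* For a set $S$ of variables, let $F_1(S)$ be the total weight $w_P$ of the pieces meeting $S$. Let $F_2(S)$ be the total weight $w_P/p_P$ of the kept pieces meeting $S$. We show that, with probability at least $15/16$,
$$|F_2(S)-F_1(S)|\le\eta\Big(F_1(S)+\sum_{j\in S}1/z_j\Big)\qquad\text{for all }S.\tag{9}$$

Let $u_j$ be the integer power of two with $1/(2z_j)<u_j\le1/z_j$. For a nonempty set $T$, put $u(T)=\min_{j\in T}u_j$. Let $\mathcal E(T)$ consist of the pieces that meet $T$ and do so only in variables with $u_j=u(T)$. Any such piece with $p_P<1$ has $w_P/p_P\le2u(T)/A$.

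Apply (8) with $t=|T|\log(64J)$. Except with probability $2(64J)^{-|T|}$, the sampled weight of $\mathcal E(T)$ differs from its original weight $w(\mathcal E(T))$ by at most
$$\eta\,w(\mathcal E(T))+\tfrac\eta2\,u(T)\,|T|.\tag{10}$$
Summed over all nonempty $T$, the failure probabilities are at most $2(e^{1/64}-1)<1/16$.

Given $S$, let $v_1>v_2>\cdots$ be the values of $u$ on $S$, and put $T_i=\{j\in S:u_j\ge v_i\}$. A piece $P$ lies in $\mathcal E(T_i)$ exactly when the largest value of $u$ on $P\cap S$ is $v_i$. The families $\mathcal E(T_i)$ therefore partition the pieces meeting $S$. Since the $v_i$ are distinct powers of two,
$$\sum_iv_i|T_i|=\sum_{j\in S}\ \sum_{i:\,v_i\le u_j}v_i\le2\sum_{j\in S}u_j.$$
Adding the bounds (10) proves (9).

*Step 2: vectors.* Fix a sample satisfying (9) and a vector $\beta$. For $\tau>0$, let $S_\tau$ contain each $j$ independently with probability $1-e^{-\tau\beta_j^2}$. It meets a set $P$ with probability $1-e^{-\tau\|\beta_P\|_2^2}$, so
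$$\frac1{2\sqrt\pi}\int_0^\infty\Pr(S_\tau\cap P\ne\emptyset)\,\tau^{-3/2}\,d\tau=\|\beta_P\|_2.$$
Apply (9) to $S_\tau$, take expectations, and integrate in the same way. Then $F_1$, $F_2$ and $\sum_{j\in S}1/z_j$ become $\Omega_1(\beta)$, $\Omega_2(\beta)$ and $\sum_j|\beta_j|/z_j$. □

### A.2 Proof of Theorem 1

We use four events.

1. By Lemmas 1 and 2 and (3), we have $|\Omega_2-\Omega_1|\le2\eta\Omega_1$ except with probability $1/16$. Since $(1+2\eta)/(1-2\eta)\le1+\delta$, this makes $\Omega'$ a $D$-surrogate.
2. We have $\sum_P|P|w_P^2=\sum_j\sum_{g\ni j}w_g^2\le J\gamma$. Together with (4), this bounds the expected size by $A(2k\rho+1)J$. The size is at most eight times this bound, except with probability $1/8$.
3. The sum $\sum_{P\text{ kept}}1/p_P$ has mean at most $k|\mathcal G|$. It is at most $8k|\mathcal G|$ except with probability $1/8$.
4. The sum $Y_j=\sum_{P\ni j,\,P\text{ kept}}w_P^2/p_P$ has mean at most $\gamma$, and its random terms are at most $\gamma/A$. Use (8) with $1$ in place of $\eta$ and $t=\log(64J)$. It gives $Y_j\le3\gamma$ for all $j$, except with probability $1/32$.

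All four hold with probability more than $1/2$. The first two give (i).

For (ii), note that $\nu\le3/2$. By [1, Theorem 1], each maximum in (5) is convex in $\beta_P$ and has a $(w_P^2/\mu)$-Lipschitz gradient. It lies between $w_P\|\beta_P\|_2-\mu/2$ and $w_P\|\beta_P\|_2$. Event 3 gives
$$0\le\Omega'-f'_\mu\le6k|\mathcal G|\mu=\epsilon/2.$$
Adding the quadratic upper bounds of the terms shows that $\nabla f'_\mu$ is Lipschitz with constant $\nu\max_jY_j/\mu\le5\gamma/\mu$.

Let $\tilde f$ be the loss plus $f'_\mu$. For a convex function with an $L$-Lipschitz gradient, the accelerated method started at zero satisfies $\tilde f(\beta^t)-\tilde f(\beta)\le2L\|\beta\|_2^2/t^2$ for every $\beta$ ([11]; see [1, Lemma 3]). Hence
$$f(\beta^t)\le\tilde f(\beta^t)+\frac\epsilon2\le f(\beta^*)+(D-1)\Omega(\beta^*)+\frac{2L\|\beta^*\|_2^2}{t^2}+\frac\epsilon2.$$
Under (6), the term containing $t$ is at most $\epsilon/2$. □

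### A.3 Two Lemmas for the Lower Bounds

Consider the cube $\{0,1\}^{mb}$ and sets $B_1,\dots,B_d$ of $b$ coordinates each. A *block of direction $i$* is obtained by fixing the coordinates outside $B_i$, and has $2^b$ points. A *slice of direction $i$* is obtained by fixing the coordinates in $B_i$. A slice and a block of the same direction meet in exactly one point.

The use of many nearly disjoint coordinate sets is borrowed from the Ruzsa–Szemerédi graphs of Fischer et al. [4]. Hiding random choices in such structures to prove space lower bounds also appears in [5, 7].

**Lemma 3.** *Let $b\ge0$ and $m,d\ge1$ be integers, and let $0<\kappa<1$. Suppose that $d=1$ or $d\le(\kappa/4)2^{\omega_mb}$. Then $B_1,\dots,B_d$ can be chosen so that every slice $S$ of every direction $i$ satisfies*
$$\sum_{i'\ne i}\ \sum_{V\text{ block of direction }i'}\sqrt{|S\cap V|}\le\kappa|S|.\tag{11}$$

*Proof.* The case $d=1$ is trivial. A block of direction $i'$ meets $S$ in either $0$ or $2^{|B_{i'}\setminus B_i|}$ points. So the inner sum equals $|S|\,2^{-|B_{i'}\setminus B_i|/2}$.

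Divide the coordinates into $b$ sets of size $m$. Draw $2d$ sets $B_i$ independently, each by choosing one uniform coordinate from each of these $b$ sets. For $i'\ne i$,
$$\mathbb E\,2^{-|B_{i'}\setminus B_i|/2}=\Big(\frac1m+\frac{1-1/m}{\sqrt2}\Big)^b=2^{-\omega_mb}.$$
For each $i$, the sum over $i'\ne i$ has mean at most $\kappa/2$, and so is at most $\kappa$ with probability at least $1/2$. In some outcome this holds for at least $d$ indices. Keep $d$ of them. □

The second lemma turns a large separated family into a bound on size, with real weights allowed.

**Lemma 4.** *Let $0<\delta\le1$ and $1\le D\le J$. Let $\mathcal F$ be a family of pairwise $(D+\delta)$-separated group penalties with $\Omega(\mathbf 1_{\{j\}})\in\{0,1,\dots,J\}$ for all $j$. If each has a group-penalty $D$-surrogate of size at most $s$, where $1\le s\le J^2$, then $\log|\mathcal F|=O(s\log(2J/\delta))$.*

*Proof.* A variable $j$ used by a surrogate for $\Omega$ has $\Omega(\mathbf 1_{\{j\}})\ge1$, and hence $|\beta_j|\le\Omega(\beta)$. Round every weight of the surrogate up to a multiple of $\delta/s$. This adds at most $\delta\Omega$, so the result is a $(D+\delta)$-surrogate. Different members of $\mathcal F$ therefore have different rounded surrogates.

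Evaluating at unit vectors shows that the weights were at most $DJ\le J^2$. After rounding they take at most $J^4/\delta+1$ values. A rounded surrogate is described by at most $s$ triples, each holding a variable, a weight and an end-of-group flag. Counting these descriptions gives the bound. □

### A.4 Proof of Theorem 2

Fix $D_1$ with $D<D_1<\sqrt{k+1}$ and $D_1\le D+1$. Choose an integer $q$ large enough, and then $\kappa\in(0,1)$ small enough, that
$$(k+1)\Big(1-\frac{k(k+1)}q\Big)>D_1\big(\sqrt{k+1}+kq\kappa\big).\tag{12}$$
These choices depend only on $k$ and $D$.

**Parameters.** In this proof, $\rho=(r/(k+1))^{\theta_k}\ge1$. Let $\Lambda$ be the least power of two that is at least $(4/\kappa)r^{1/m}$. For $0\le\ell\le k$, let $t_\ell=2^{b_\ell}$ be the largest power of two not exceeding $\rho^{\,2-2^{1-\ell}}$, and put
$$d_\ell=\max\{1,\,2^{\lfloor b_\ell/2\rfloor}/\Lambda\},\qquad n_\ell=t_\ell/d_\ell=\min\{t_\ell,\,\Lambda2^{\lceil b_\ell/2\rceil}\}.$$
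Each of $t_\ell,d_\ell,n_\ell$ is a nondecreasing sequence of powers of two that starts at $1$. Moreover,
$$t_k\le\frac r{k+1},\qquad t_\ell\ge\frac\rho2\sqrt{t_{\ell-1}},\qquad n_\ell\le\Lambda\sqrt{2t_\ell}.\tag{13}$$
Since $2^{b_\ell}\le r$ and $\omega_m\ge\frac12-\frac1m$, Lemma 3 provides a *level-$\ell$ cube* $\{0,1\}^{mb_\ell}$ with $d_\ell$ directions. Each direction has $t_\ell^{m-1}$ blocks of $t_\ell$ points.

Let $n$ be the largest multiple of $d_kt_k^m$ with $(1+kq)n\le J$. As $d_kt_k^m\le r^{m+1}$, taking $C\ge1+kq$ ensures $n\ge J/(2(1+kq))$.

**Leaves and nodes.** Take $n$ *leaves*, which will index the groups, and divide them into $d_k$ equal *classes*. Give each class nested partitions into *level-$\ell$ nodes* of $n_\ell$ leaves, for $0\le\ell\le k$. Write $v_\ell$ for the level-$\ell$ node that contains the leaf $v$.

For each $\ell\ge1$, we attach a block to every level-$\ell$ node. Divide the classes into bundles of $d_\ell$ classes. Divide the level-$\ell$ nodes of each class into numbered batches of $t_\ell^{m-1}$ nodes. This is possible because $n_\ell t_\ell^{m-1}$ divides $t_k^m$. For each bundle and each batch number, take a new copy of the level-$\ell$ cube. Match its blocks of direction $i$ bijectively with that batch in the $i$-th class of the bundle.

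Each copy thus serves $d_\ell$ different classes and gives each of them all the blocks of one direction. In particular, different nodes of one class have disjoint blocks. The copies at level $\ell$ contain $(n/n_\ell)t_\ell/d_\ell=n$ points in total.

**Variables.** There is one variable for each leaf, and one variable $(x,a)$ for each point $x$ of each copy and each $a\in\mathbb Z_q$. This makes $(1+kq)n\le J$ variables. Any others are unused.

For $h\in\{0,1\}^{b_k}$, let $h_\ell$ be its prefix of length $b_\ell$. Let $x_\ell(v,h)$ be the point in the block of $v_\ell$ whose free coordinates, in increasing order, equal $h_\ell$.

**Groups.** A *labeling* $\sigma$ assigns a value $\sigma_\ell(u,h')\in\mathbb Z_q$ to each $1\le\ell\le k$, each level-$(\ell-1)$ node $u$, and each $h'\in\{0,1\}^{b_\ell}$. By (13), the number of entries of $\sigma_\ell$ is
$$\frac{nt_\ell}{n_{\ell-1}}\ge M:=\frac{n\rho}{3\Lambda}.\tag{14}$$
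Abbreviate $\sigma_\ell[v,h]=\sigma_\ell(v_{\ell-1},h_\ell)$. Let $\Omega_\sigma$ have, for each leaf $v$, the unit-weight group
$$g_\sigma(v)=\{v\}\cup\Big\{\Big(x_\ell(v,h),\ \sum_{i\le\ell}\sigma_i[v,h]\Big):\ 1\le\ell\le k,\ h\in\{0,1\}^{b_k}\Big\}.$$
The level-$\ell$ variable here depends on $h$ only through $h_\ell$. So the group has exactly one variable over each point in the block of $v_\ell$. Its size is $1+\sum_{\ell=1}^kt_\ell\le r$.

For two labelings $\sigma,\tau$ and $0\le\ell\le k$, define
$$H_\ell(v,h)=\sum_{i\le\ell}\tau_i[v,h]+\sum_{i>\ell}\sigma_i[v,h]\in\mathbb Z_q.$$
Call the labelings *far* if $H_0,\dots,H_k$ are all distinct for at least a fraction $1-k(k+1)/q$ of the $nt_k$ pairs $(v,h)$. This relation is symmetric, since exchanging $\sigma$ and $\tau$ negates the differences $H_\ell-H_i$.

**Far labelings give $D_1$-separated penalties.** Fix a class $U$, a string $h$, and $a\in\mathbb Z_q$. Let $\beta=\beta^{U,h,a}$ be the indicator of the following variables:

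- the leaves $v\in U$ with $\sum_{i=1}^k\sigma_i[v,h]=a$;
- the variables $\big(x_\ell(v,h),\ a-\sum_{i>\ell}\sigma_i[v,h]\big)$, for $v\in U$ and $1\le\ell\le k$.

For $i>\ell$, the node $v_\ell$ determines $v_{i-1}$ and hence $\sigma_i[v,h]$. So exactly one variable is selected over the block of each level-$\ell$ node of $U$. For $v\in U$, the variable selected over the block of $v_\ell$ lies in $g_\tau(v)$ exactly when $H_\ell(v,h)=a$. The leaf $v$ is selected exactly when $H_0(v,h)=a$. Therefore
$$\|\beta_{g_\tau(v)}\|_2^2=\#\{\ell:\ H_\ell(v,h)=a\}\qquad(v\in U).\tag{15}$$
When the $H_\ell(v,h)$ are distinct, these norms sum over $a$ to $k+1$. For far labelings it follows that
$$\sum_{U,h,a}\Omega_\tau(\beta^{U,h,a})\ge nt_k\,(k+1)\Big(1-\frac{k(k+1)}q\Big).\tag{16}$$

Now evaluate $\Omega_\sigma$ on the same vectors. With $\tau=\sigma$ in (15), all the $H_\ell$ coincide. So for each $v\in U$ and each $h$, the norms sum over $a$ to $\sqrt{k+1}$.

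For $v\notin U$, the leaf variable is not selected. Call a point selected if a variable over it is selected. Then
$$\|\beta_{g_\sigma(v)}\|_2\le\sum_{\ell=1}^k\sqrt{\#\{\text{selected points in the block of }v_\ell\}}.$$
Selected points lie only in copies that serve $U$. In each such copy they form a slice $S$ of the direction given to $U$, with one point for each node of $U$ attached to that copy. Every block of a level-$\ell$ copy is used by $n_\ell$ leaves. By (11), the leaves outside $U$ contribute at most $n_\ell\kappa|S|$ from this copy. The total is at most $\kappa|U|$ over all copies at one level, and at most $k\kappa|U|$ over all levels. Hence
$$\sum_{U,h,a}\Omega_\sigma(\beta^{U,h,a})\le nt_k\big(\sqrt{k+1}+kq\kappa\big).\tag{17}$$
By (12), (16) and (17), one of the test vectors satisfies $\Omega_\tau(\beta)>D_1\Omega_\sigma(\beta)$.

**There are many pairwise far labelings.** Fix $\sigma$ and draw $\tau$ uniformly. Fix $0\le i<\ell\le k$, and condition on all $\tau_j$ with $j\ne\ell$. Then $H_\ell(v,h)-H_i(v,h)$ is the entry $\tau_\ell(v_{\ell-1},h_\ell)$ plus a known value.

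Every entry of $\tau_\ell$ is used by the same number of pairs $(v,h)$. By (14), the fraction of pairs with $H_\ell=H_i$ is therefore an average of at least $M$ independent variables in $[0,1]$, each with mean $1/q$. By Hoeffding's inequality, it exceeds $2/q$ with probability at most $e^{-2M/q^2}$.

There are $k(k+1)/2\le k^2$ choices of $(i,\ell)$. So all but a fraction $k^2e^{-2M/q^2}$ of the labelings are far from $\sigma$. Greedy selection gives at least $k^{-2}e^{2M/q^2}$ pairwise far labelings.

Finally, $\Lambda\le(8/\kappa)r^{1/m}$ gives $M\ge c_1Jr^{\theta_k-1/m}$, with $c_1>0$ depending only on $k$ and $D$. Since $Jr^{\theta_k-1/m}\ge C$, a large $C$ absorbs the factor $k^{-2}$. This proves the first assertion.

Each $\Omega_\sigma$ has $n\le J$ unit-weight groups. If $s(J,r,D)\le J^2$, Lemma 4 with $\delta=D_1-D$ gives the size bound. Otherwise the bound is immediate, because $r\le J$. □

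### A.5 Proof of Theorem 3

(i) Put $b=\lfloor\log_2r\rfloor$, $\kappa=1/(9D)$ and
$$d=\max\{1,\lfloor(\kappa/4)2^{\omega_mb}\rfloor\}\ge(\kappa/12)\,r^{\omega_m}.$$
Take $\lfloor J/2^{mb}\rfloor\ge1$ disjoint copies of the cube from Lemma 3, and use their $n\ge J/2$ points as variables. Let $E$ be a set of pairs $(x,i)$, each consisting of a point and a direction. For each block $V$ of direction $i$, give $\Omega_E$ the unit-weight group $\{x\in V:(x,i)\in E\}$, omitting empty groups.

By Hoeffding's inequality and greedy selection, there are at least $e^{nd/8}$ sets $E$ whose pairwise symmetric differences have size at least $nd/4$. For two of them, we may assume $|E'\setminus E|\ge nd/8$. The slices of each direction partition the points. So for some direction $i$ and some slice $S$ of that direction, the set
$$S'=\{x\in S:(x,i)\in E'\setminus E\}$$
has at least $|S|/8$ elements.

The points of $S'$ lie in distinct direction-$i$ groups of $\Omega_{E'}$, and in no direction-$i$ group of $\Omega_E$. By (11),
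$$\Omega_{E'}(\mathbf 1_{S'})\ge|S|/8,\qquad\Omega_E(\mathbf 1_{S'})\le|S|/(9D).$$
Since $9D/8>D+1/9$, the penalties are pairwise $(D+1/9)$-separated. Each variable lies in at most $d\le J$ groups, so Lemma 4 gives the size bound as in A.4.

(ii) Put $k=k_r$ and $t=\lfloor D^2/(4k)\rfloor$. Then $1\le t\le r$ and $t\ge D^2/(8k)$. Cut each group into at most $t$ parts of size at most $r'=\lceil r/t\rceil\le2r/t$. This gives a $\sqrt t$-surrogate. Apply Theorem 1 to it with $\delta=1$, for a total distortion of $2\sqrt{tk}\le D$.

Since $\theta_k-\frac12=\frac1{2(2^k-1)}\le\frac1{\log_2r}$, we have $(r')^{\theta_k}\le2\sqrt{r'}=O(\sqrt{kr}/D)$. The size bound follows. □
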